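# The Limits of Variable Speed Limits under Fastest-Route Guidance

Claude

*Autonomous unpublished manuscript*

*Abstract*— Variable speed limits can carry every feasible inflow through an initially uncongested network if drivers respond sufficiently to local congestion. We determine how much of this guarantee survives when drivers instead take the routes that are fastest according to the current multi-hop densities. The links have equal lengths, a common triangular flow function, and arbitrary widths. For fully informed drivers and networks whose paths have at most $h$ links, the worst-case sustainable fraction of a feasible inflow is exactly $1/U(h)=\Theta(\log h/h)$, where $U$ is an explicit renewal function. Above this fraction, one network fails under all time-varying speed limits and from all initial states. Below it, every such network has a stable transferring equilibrium, though we do not show that it is reachable from an empty network. Any fixed positive share of informed drivers causes failure in some network at any fixed positive load. We also find the exact threshold for equilibria under a finite look-ahead. Finally, suppose that each origin has a single outgoing link, each link has at least one lane, and there are $K$ lanes in total. Then alternating speed limits transfer an order-optimal $\Theta(1/\log K)$ fraction from any uncongested state, whereas equilibria may transfer only a polynomially small fraction.

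## I. INTRODUCTION

The throughput of a road network depends on the information available to its users as well as on its capacities. With suitable back-propagation of congestion, local decisions attain the min-cut capacity [3]. Yazıcıoğlu, Roozbehani, and Dahleh [1], [2] showed that speed limits can provide the same guarantee when links suffer congestion collapse and fail at their jam densities. Their method congests selected links on purpose, and locally responsive drivers then turn away from them. They close [1] by asking how such operation would perform if routing also used multi-hop densities.

This paper answers that question for fastest-route guidance. The difficulty is that an informed driver accepts a long route only if the short routes look equally slow. A short route that is this congested carries little flow. We measure the resulting loss for links of equal length with a common triangular flow function, when travel times are inferred from the densities.

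1. **An exact threshold.** For fully informed drivers and networks of depth at most $h$, the worst-case fraction of a feasible inflow that speed limits can sustain is $1/U(h)=\Theta(\log h/h)$. The impossibility covers all speed limits and initial states. The matching construction covers all topologies and any number of origins, and it yields a locally stable equilibrium.
2. **A small informed share suffices.** If a share $p$ of the drivers is fully informed, the worst-case fraction is at most $1/(pU(h))$, even if the operator routes all the others.
3. **Finite look-ahead.** If all drivers look $H$ links ahead and the depth is unrestricted, the worst-case fraction at equilibrium is an explicit number of order $1/H$.
4. **Unsteady operation.** If each origin has a single outgoing link and each link has at least one lane, the worst-case fraction for fully informed drivers is $\Theta(1/\log K)$, where $K$ is the total number of lanes. It is attained from any uncongested state, and no equilibrium attains it in general.

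It is known that information can harm traffic [4]. The closest results concern selfish routing with physical queues. Krichene et al. [5] characterized the equilibria on parallel links, where shorter links must be congested before a longer one is used. Toso et al. showed that recommendations can leave demand untransferred, on two routes with a share of informed drivers [6], and on parallel networks and a non-parallel example [7]. Our negative examples rest on this mechanism. What we add is that it withstands arbitrary time-varying control, together with matching guarantees on general networks. Our routing rule is that of instantaneous dynamic equilibria [8], with finite-storage links in place of point queues. Enforcing a flow through node potentials is standard in tolling, and bounded tolls were studied in [9]. Here the "toll" on a link is paid for with that link's capacity.

Section II fixes the notation, and Section III describes the model. Section IV gives a small example. Section V contains the results and their proofs, and Section VI lists what remains open.

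## II. PRELIMINARIES

### A. Notation

For a vector $x$ and a set $A$ of indices, $x(A)=\sum_{a\in A}x_a$. Vector inequalities are entrywise. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the parameter $\omega$ of Section III.

### B. Graph basics

A *flow network* is a finite directed multigraph $(\mathcal V,\mathcal E)$ in which every node has a path to a *destination*, that is, a node without outgoing links. *Origins* have no incoming links, and the other nodes are *intermediate*. The links leaving and entering a node set $S$ form $\mathcal E_S^+$ and $\mathcal E_S^-$. The *depth* is the largest number of links on a path without repeated nodes.

An *inflow* $\lambda\ge0$ is a vector supported on the origins. A *flow for $\lambda$* is a vector $x\in\mathbb R_+^{\mathcal E}$ that sends $\lambda_v$ out of each origin $v$ and is conserved at the intermediate nodes. By the max-flow min-cut theorem [10], for any $c\in\mathbb R_+^{\mathcal E}$, a flow $x\le c$ for $\lambda$ exists if and only if

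$$c(\mathcal E_S^+)\ge\lambda(S)\quad\text{for every set $S$ of non-destination nodes.}\tag{1}$$

Such a flow can be chosen with acyclic support. When $c$ is the vector of capacities, we call $\lambda$ *feasible*.

## III. SYSTEM MODEL

We use the link dynamics of [1]. As in the examples there, the links differ only in their numbers of lanes $c_e\in\mathbb R_{++}$.

**Assumption 1** All lanes have the same triangular flow function, with free-flow speed $1$, capacity $1$, and backward wave speed $\omega>0$.

Thus, link $e$ has capacity $c_e$, and the jam density per lane is $\bar r=1+1/\omega$. For a density $\rho_e$, put

$$r_e=\rho_e/c_e,\qquad y_e=\omega(\bar r-r_e)\in[0,1+\omega].$$

The link is *congested* if $r_e>1$, and it has *failed* if $r_e=\bar r$. Under the speed limit $u_e\in[0,1]$,

$$\dot\rho_e=R_e-f_e,\qquad f_e=c_e\min(u_er_e,\,y_e).\tag{2}$$

The outflow $f_e$ is replaced by zero if the head of $e$ is an intermediate node whose outgoing links have all failed.

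The total inflow $\mu_v$ to a node is the constant $\lambda_v$ at an origin and $f(\mathcal E_v^-)$ elsewhere. The routed flows $R_e\ge0$ vanish on failed links. They satisfy $R(\mathcal E_v^+)=\mu_v$ whenever $v$ has an outgoing link that has not failed. Failures are irreversible.

The travel time inferred from the density of a link is the reciprocal of the speed that this density permits:

$$\tau_e=\max(1,\,r_e/y_e)\in[1,\infty].$$

As in [1], speed limits therefore influence routing only through the densities. Define

$$\psi(\tau)=\frac{1+\omega}{1+\omega\tau}.$$

A congested link has $y_e=\psi(\tau_e)$. Under every speed limit,

$$f_e\le c_e\min(1,y_e)=c_e\psi(\tau_e).\tag{3}$$

**Definition** (*Informed Routing*): Let $D_0\equiv0$, let $D_j=0$ at the destinations, and otherwise let

$$D_j(v)=\min_{e=(v,w)}\big(\tau_e+D_{j-1}(w)\big).$$

Let $D_\infty(v)$ be the least travel time from $v$ to a destination. Given a horizon $H\in\{1,2,\dots,\infty\}$, a link $e=(v,w)$ is *active* if $\tau_e+D_{H-1}(w)=D_H(v)$. Routing is *$H$-informed with share $p$* if the active links leaving $v$ receive at least $p\mu_v$ in total whenever $D_H(v)<\infty$. Ties and the remaining flow may be handled arbitrarily. Unless stated otherwise, $p=1$.

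A *trajectory* consists of an absolutely continuous $\rho$ and measurable $u,R$ that obey these rules almost everywhere. An *equilibrium* is a constant trajectory. Away from failures, and between switching times, each policy that we construct gives an upper semicontinuous differential inclusion with nonempty compact convex values. Such inclusions have local solutions [11]. Our guarantees hold for all solutions.

**Definition** (*Transferring Trajectory*): A trajectory is transferring if its throughput, the long-run average flow into the destinations, equals $\lambda(\mathcal V)$.

Since storage is finite, every trajectory without failures is transferring.

## IV. MOTIVATION

Theorem 5.2 of [1] implies that suitable speed limits transfer every feasible inflow from every uncongested state, provided that routing is local and congestion aware at the critical densities. Congestion awareness means that a link at or above its critical density is sent no more than it can discharge, unless its tail is overloaded. Informed routing need not have this property.

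### A. Motivating Example

Let $\omega=1$, so that $\psi(2)=2/3$. Join an origin to a destination by a direct link with three lanes and by a detour of two single-lane links. The min-cut capacity is $4$, and splitting in proportion to capacity attains it.

Drivers with $H\ge2$ use the detour only when the direct link has travel time at least $2$. By (3), that link then discharges at most $2$. Hence, no equilibrium transfers more than $3$: the detour adds exactly what its use takes away. Theorem 5.2 extends this cancellation to $h$ routes.

### B. Capacity Allocation via Speed Limits

Given caps $f^*\ge0$, the local feedback of [1, Eq. (15)] produces the outflows

$$f_e=\min\big(c_er_e,\;c_ey_e,\;f_e^*\big).\tag{4}$$

**Definition** (*Stably Sustainable Inflow*): An inflow is stably sustainable if, for some caps, (4) has an equilibrium $\rho^*$ without failed links that is Lyapunov stable. That is, for every neighborhood of $\rho^*$, all trajectories that start close enough to $\rho^*$ remain in it.

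In particular, all trajectories that start near $\rho^*$ are transferring.

## V. MAIN RESULTS

Theorems 5.2 and 5.5 together determine the threshold for networks of depth at most $h$. We first introduce the function that describes it. For integers $\delta\ge1$, let $a_\delta=\psi(\delta)-\psi(\delta+1)$. These numbers are positive and sum to $1$. Set $U(n)=0$ for $n\le0$, and

$$U(n)=1+\sum_{\delta\ge1}a_\delta\,U(n-\delta),\qquad n\ge1.\tag{5}$$

Let $\gamma_i=U(i+1)-U(i)$ and $M(n)=\sum_{\delta=1}^n\psi(\delta)$. The next lemma is standard renewal theory (cf. [12]).

**Lemma 5.1** *For every $m\ge0$, we have $\gamma_m>0$ and*

$$\sum_{i=0}^m\gamma_i\,\psi(m-i+1)=1.\tag{6}$$

*Moreover, $1/U(h)=(\bar r+o(1))\ln h/h$ as $h\to\infty$.*

*Proof:* Positivity follows from $\gamma_0=1$ and $\gamma_m=\sum_{\delta=1}^m a_\delta\gamma_{m-\delta}$. Since $\psi(j)=\sum_{\delta\ge j}a_\delta$, the left side of (6) equals $\sum_\delta a_\delta\big(U(m+1)-U(m+1-\delta)\big)$, which is $1$ by (5).

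Summing (6) over $m<n$ gives $\sum_{i<n}\gamma_iM(n-i)=n$. Taking $n=h$ and $n=h+k$ yields

$$\frac{h}{M(h)}\le U(h)\le\frac{h+k}{M(k)}.$$

Now take $k=\lceil h/\ln h\rceil$ and use $M(n)\sim\bar r\ln n$. ∎

The *fan* $\mathcal F_h$ has an origin $s$ and nodes $z_0,\dots,z_{h-1}$, where $z_0$ is the destination. For $0\le i<h$, *arm $i$* is a link $(s,z_i)$ with $\gamma_i$ lanes. For $i\ge1$, there is a *trunk link* $(z_i,z_{i-1})$ with $U(h)$ lanes. The fan has depth $h$ and min-cut capacity $U(h)$.

**Theorem 5.2** *Consider $\mathcal F_h$ under $H$-informed routing with $H\ge h$ and share $p$. Suppose that $p\lambda>1$. For all initial densities and all speed limits, every path from $s$ to $z_0$ contains a failed link at all times*

$$t>\frac{\bar r\,U(h)}{p\lambda-1}.$$

*In particular, the throughput is zero.*

*Proof:* Suppose that some path has no failed link at time $T$. Then $D_H(s)<\infty$ throughout $[0,T]$. For $0\le k<h$, let

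$$P_k=\sum_{i<k}\gamma_iy_i,$$

where $y_i$ refers to arm $i$. By (3), $P_k$ bounds the total outflow of the arms below $k$.

Suppose that arm $m$ is active. Every trunk link has travel time at least $1$, so $\tau_i\ge m-i+1$ for all $i<m$. By (6),

$$P_k\le\sum_{i<k}\gamma_i\psi(k-i+1)=1-\gamma_k\qquad\text{for all }k\le m.\tag{7}$$

We claim that the inequality $P_k\le1-\gamma_k$ persists once it holds. Whenever it is violated, (7) shows that all active arms lie below $k$. These arms then receive at least $p\lambda$, so

$$\dot P_k\le\omega(P_k-p\lambda).$$

Thus, $P_k$ decreases whenever it lies in the nonempty interval $(1-\gamma_k,\,p\lambda)$. This proves the claim.

Let $m=m(t)$ be the largest index of an arm that has been active at some time in $[0,t]$. By (7) and the claim, the arms $0,\dots,m$ discharge at most $P_m+\gamma_m\le1$ at time $t$. They include all currently active arms, so they receive at least $p\lambda$.

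Hence, $\sum_{i\le m(t)}\rho_i(t)$ grows at rate at least $p\lambda-1$ between the jumps of $m(t)$, and it does not decrease at a jump. This sum never exceeds $\bar rU(h)$, which bounds $T$ as stated. Once every path contains a failed link, only the finite mass already stored can reach $z_0$. ∎

Consequently, for any $p,\theta\in(0,1]$, a share $p$ of fully informed drivers forces a systemic failure at a fraction $\theta$ of the min-cut capacity, in a network with $O\big(\frac1{p\theta}\log\frac2{p\theta}\big)$ nodes.

Next, we show that no network of the same depth is worse than the fan. We need node labels whose differences can serve as travel times without losing too much capacity through (3). The proof lowers the labels on one side of a deficient cut, a step inspired by region growing [13] and expander trimming [14].

**Lemma 5.3** *Let a flow network have depth at most $h$, and let $U(h)\lambda$ be feasible. Then there are integer labels $\pi_v$, equal to zero at the destinations, and a flow $f^*$ for $\lambda$ such that every link $e=(v,w)$ with $f^*_e>0$ satisfies*

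$$\Delta_e:=\pi_v-\pi_w\ge1,\qquad f_e^*\le c_e\psi(\Delta_e).$$

*Proof:* Let $\mathcal O=\{v:\lambda_v>0\}$. Call an integer labeling that vanishes at the destinations *admissible* if

- $\pi_v\ge1$ for all $v\in\mathcal O$, and
- the inflow $(\lambda_vU(\pi_v))_v$ has a flow $x\le c$ that uses only links with $\Delta_e\ge1$.

An admissible labeling exists. Take an acyclic feasible flow for $U(h)\lambda$, and let $\pi_v\le h$ be the length of a longest path from $v$ in its support. By (1), this support also carries the smaller inflow $(\lambda_vU(\pi_v))_v$.

Choose an admissible $\pi$ that minimizes $\pi(\mathcal O)$, together with a corresponding flow $x$. Fix $\delta\ge1$. Call a link *short* if $1\le\Delta_e\le\delta$, and put

$$\beta_v=\lambda_v\big(U(\pi_v)-U(\pi_v-\delta)\big).$$

Note that $\beta_v>0$ on $\mathcal O$. We claim that $\beta$ has a flow $g^\delta\le x$ that uses only short links.

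Suppose not. Let $\sigma\in[0,1)$ be the largest number such that $\sigma\beta$ has such a flow $g$. By (1), there is a set $S$ of non-destination nodes with $\beta(S)>0$ such that the short links leaving $S$ have total $x$-value exactly $\sigma\beta(S)$. Therefore, $g=x$ on these links, and $g=0$ on all links entering $S$.

Decompose $g$ into paths, and let $g'$ consist of those that start in $S$. The other paths never meet $S$. Hence, the flow $x'=x-g'$ vanishes on every short link leaving $S$. Its inflow is unchanged outside $S$, and at $v\in S\cap\mathcal O$ it equals

$$\lambda_vU(\pi_v)-\sigma\beta_v>\lambda_vU(\pi_v-\delta)\ge0.\tag{8}$$

Obtain $\pi'$ by subtracting $\delta$ from the labels in $S$. The label difference decreases only on links leaving $S$, and those used by $x'$ had $\Delta_e>\delta$. Thus, $\pi'$ drops by at least $1$ along every link used by $x'$.

By (8), every node of $\mathcal O$ still sends positive flow to a destination, so $\pi'\ge1$ on $\mathcal O$. By (8) and (1), $\pi'$ is admissible. Since $S$ meets $\mathcal O$, this contradicts minimality, and the claim follows.

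Finally, let $f^*=\sum_{\delta\ge1}a_\delta g^\delta$. By (5), its inflow at $v\in\mathcal O$ is

$$\lambda_v\sum_{\delta\ge1}a_\delta\big(U(\pi_v)-U(\pi_v-\delta)\big)=\lambda_v.$$

The flow $g^\delta$ uses a link $e$ only if $\delta\ge\Delta_e\ge1$. On the support of $f^*$, we therefore have $f_e^*\le x_e\sum_{\delta\ge\Delta_e}a_\delta\le c_e\psi(\Delta_e)$. ∎

**Lemma 5.4** *Let $f^*$ be a flow for $\lambda$ with acyclic support $A$. Suppose that times $\ell_e\ge1$, $e\in A$, satisfy $f_e^*<c_e\psi(\ell_e)$ and make every link of the subnetwork $A$ active for the horizon $H$. Then $\lambda$ is stably sustainable under $H$-informed routing.*

*Proof:* Multiplying all $\ell_e$ by a factor slightly above $1$ preserves the hypotheses, so assume that $\ell_e>1$. Define $\rho^*$ by $\tau_e=\ell_e$ on $A$ and $\tau_e=2+\ell(A)$ elsewhere. Use the caps $f^*$ in (4).

On a small compact neighborhood $\mathcal N$ of $\rho^*$, the following hold:

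- The outflows equal $f^*$.
- Each $\tau_e$ is an increasing bi-Lipschitz function of $\rho_e$.
- Each link outside $A$ is slower than all links of $A$ together.

At the nodes met by $A$, the values $D_j$ are thus determined within $A$. The links outside $A$ receive nothing, and their densities are constant. At $\rho^*$, the choice $R=f^*$ gives an equilibrium.

Consider a trajectory while it stays in $\mathcal N$. Put $\xi=\rho-\rho^*$ and $\varepsilon=\|\xi(0)\|_\infty$. For each node $v$, the sum of $\xi_e$ over $A_v=A\cap\mathcal E_v^+$ is constant. We show, by induction in reverse topological order, that $|\xi_e|\le C_v\varepsilon$ on $A_v$, where $C_v$ does not depend on the trajectory.

By the induction hypothesis, $D_{H-1}$ stays within some $C\varepsilon$ of its equilibrium value at the heads of the links in $A_v$. If $e\in A_v$ is active, then

$$\tau_e-\ell_e\le\tau_j-\ell_j+2C\varepsilon\qquad\text{for all }j\in A_v.$$

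Since the sum over $A_v$ is constant, some $j\in A_v$ has $\xi_j\le\varepsilon$. Hence, $\xi_e\le C'\varepsilon$ whenever $e$ is active, for a constant $C'\ge1$. An inactive link loses density, so this upper bound holds at all times. The constant sum then gives a lower bound of the same order, which completes the induction.

For small $\varepsilon$, the trajectory therefore never reaches the boundary of $\mathcal N$, and $\rho^*$ is stable. ∎

**Theorem 5.5** *Consider any flow network of depth at most $h$, with any number of origins, under $H$-informed routing with $H\ge h$. If $\lambda$ is feasible and $0<\theta<1/U(h)$, then $\theta\lambda$ is stably sustainable. The constant $1/U(h)$ cannot be increased, even with arbitrary speed limits and initial densities.*

*Proof:* Apply Lemma 5.3 to $\lambda/U(h)$, and multiply the resulting flow by $\theta U(h)<1$. Its support $A$ is acyclic because the labels decrease along it. Put $\ell_e=\Delta_e$.

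Every maximal path in $A$ from a node $v$ ends at a destination, has at most $h\le H$ links, and takes time $\pi_v$. Thus, all links of $A$ are active, and Lemma 5.4 applies. The last statement is Theorem 5.2 with $p=1$. ∎

### A. Finite Look-Ahead in Networks of Any Depth

When the network is much deeper than the horizon, equilibria lose the logarithmic factor as well.

**Theorem 5.6** *Let routing be $H$-informed with $H<\infty$.*

*(a) In any flow network, $\theta\lambda$ is stably sustainable whenever $\lambda$ is feasible and $0<\theta<\psi(H)$.*

*(b) For every $N$, there is a network with out-degrees at most two and min-cut capacity $N$ in which no equilibrium transfers more than $N\psi(H)+H$.*

*Proof:* (a) Let $x\le c$ be a flow for $\lambda$ with acyclic support $A$. Working within $A$ in reverse topological order, assign to $e=(v,w)$ the time

$$\ell_e=1+\max_{(v,w')\in A}D_{H-1}(w')-D_{H-1}(w).$$

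Every link of $A$ is then active. Each non-destination node met by $A$ has an outgoing link of time $1$, so $D_{H-1}\le H-1$. Hence, $1\le\ell_e\le H$, and Lemma 5.4 applies to $\theta x$.

(b) Take a freeway $v_1\to\dots\to v_N$ with $N$ lanes and origin $v_1$. Give each $v_i$ a single-lane exit to the destination, with travel time $\tau_i$. At an equilibrium with positive throughput, let $m$ be the last exit that carries flow. The freeway links before $v_m$ also carry flow, so $D_H(v_i)<\infty$ for $i\le m$, and these links are active.

We show by downward induction that $\tau_i\ge\min(H,m-i+1)$ for $i\le m$. This is clear for $i=m$. For $i<m$, $\tau_i$ is at least the time of some path that starts with $(v_i,v_{i+1})$ and either has $H$ links or ends with an exit $j>i$. In the first case, that time is at least $H$. In the second case, it is at least $j-i+\tau_j$. This suffices by induction if $j\le m$, and trivially if $j>m$.

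Summing (3) over the exits $1,\dots,m$ gives the bound. ∎

Thus, the worst-case fraction at equilibrium is exactly $\psi(H)=(1+\omega)/(1+\omega H)$. It equals $1$ for local information, in agreement with [1], and it decreases strictly with every additional hop.

### B. Alternating Speed Limits behind On-Ramps

The proof of Theorem 5.2 uses the fact that the inflow to the branching node cannot be paused. If it can be paused, congested links can recover between batches of traffic.

**Theorem 5.7** *Suppose that every origin has exactly one outgoing link, its ramp, and that $c_e\ge1$ for all $e$. Let $K=c(\mathcal E)\ge2$, and put*

$$\eta=\tfrac12\min(1,1/\omega),\qquad B=2\bar rK^2,\qquad T=1+\frac1\omega\ln\frac1{\psi(B)}.$$

*(a) Let $\lambda$ be feasible and $0<\theta\le\eta/(4T)=\Theta(1/\log K)$. There is a policy with $u_e\in\{0,1\}$ under which no link fails for the inflow $\theta\lambda$, for any horizon $H$ and any uncongested initial state.*

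*(b) For every $N\ge2$, there is such a network with $K=N^2+N$ and min-cut capacity $N$ for which the following holds when $H\ge N$. Every transferring trajectory has inflow $O(N/\log N)$, and every transferring equilibrium has inflow $O(\log N)$.*

*Proof:* (a) We first pass to a bipartite subnetwork by the classical maximum-cut argument. Let $x\le c$ be an acyclic flow for $\lambda$. Color the nodes red and blue so as to maximize the total $x$-value of the bichromatic links.

For every node set $S$, the monochromatic links crossing its boundary carry at most half of $x(\mathcal E_S^+)+x(\mathcal E_S^-)$. Otherwise, swapping the colors in $S$ would improve the coloring. If $S$ contains no destination, the bichromatic links leaving $S$ therefore carry at least

$$\tfrac12\big(x(\mathcal E_S^+)-x(\mathcal E_S^-)\big)=\tfrac12\lambda(S).$$

By (1), there is a flow $x'\le x$ for $\lambda/2$ that uses only bichromatic links. Let $A$ be its support, and define the quotas $q=\eta x'$. Then $q_e\le c_e/2$ and $\omega q_e\le c_e/2$.

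*The policy.* Alternate red and blue phases of length $T$. At the start of a phase, open ($u_e=1$) each link of $A$ whose tail has that color. Close it ($u_e=0$) when it has discharged $q_e$ or when the phase ends. Keep all other links closed. An intermediate node thus receives nothing in its own *sending* phases, and its outgoing links are closed in its *receiving* phases.

*Intermediate nodes.* For each intermediate node $v$ met by $A$, let $A_v=A\cap\mathcal E_v^+$ and $Y_v=\sum_{e\in A_v}c_ey_e$. We prove the following by induction over the phases:

1. $Y_v\ge\frac12+\omega q(A_v)$ at the start of each receiving phase of $v$.
2. $Y_v\ge\frac12$ at all times.
3. $\tau_e\le B$ at all times on every link other than a ramp.

An uncongested link satisfies

$$c_ey_e\ge c_e\ge\tfrac12+\omega q_e,\tag{9}$$

so all three statements hold initially.

During a sending phase, $Y_v$ does not decrease. During a receiving phase, it decreases by at most $\omega q(A_v)$, because $q$ is conserved at $v$. Hence, statement 2 holds throughout the phase.

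By statement 2, each set $A_v$ contains a link with $y_e\ge1/(2K)$, and so with $\tau_e\le2\bar rK$. Following such links reaches a destination in at most $K$ steps. Thus, $D_H(v)\le B$, and a link leaving $v$ with $\tau_e>B$ receives nothing. Intermediate nodes not met by $A$ have no inflow at all. This gives statement 3, so no outflow is blocked by a failure.

Now consider a link of $A_v$ that is congested at the start of a sending phase. While it is open and congested, $\dot y_e=\omega y_e$. Since $y_e\ge\psi(B)$, this lasts for at most $T-1$ time units. Afterwards $\dot r_e=-r_e$, which would discharge another $c_e/2$ in time $\ln2<1$. The link therefore completes its quota, and $c_ey_e$ increases by $\omega q_e$.

If all links of $A_v$ were congested at the start of the phase, statement 1 for the next phase follows from statement 2. Otherwise, it follows by applying (9) to the uncongested links. This completes the induction.

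*Ramps.* Consider the ramp $e$ of an origin with $\lambda_v>0$. In a period of length $2T$, it receives $2T\theta\lambda_v\le q_e\le\eta c_e$. Suppose that $r_e\le1$ at the start of the period. Then $r_e\le1+\eta<\bar r$ throughout it.

If $r_e\le1-\eta$ at some moment of the period, then $r_e\le1$ at its end. Otherwise, the ramp discharges at rate at least $c_e/2$ while open. It then completes its quota, and again $r_e\le1$ at the end. Hence, no link ever fails.

(b) Take the fan with $N$ arms, but give each arm one lane and each trunk link $N$ lanes. Feed $s$ from a new origin through a ramp with $N$ lanes.

Along a transferring trajectory, $D_H(s)$ is always finite. As in the proof of Theorem 5.2, if arm $m$ is active, then $\tau_i\ge m-i+1$ for all $i\le m$. At an equilibrium, take $m$ to be the last arm that carries flow. Then (3) bounds the inflow by $M(N)=O(\log N)$.

For a general transferring trajectory with inflow $\lambda$, let $m$ be the largest index that is active at arbitrarily late times. Choose a time $t_0$ at which arm $m$ is active and after which no higher arm is. Let $Y=\sum_{i\le m}y_i$. Then $Y(t_0)\le M(N)+\omega$ and $\dot Y\le\omega Y$.

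In the next $t$ time units, the arms $0,\dots,m$ thus discharge at most $(M(N)+\omega)e^{\omega t}/\omega$. Together with the ramp, they store at most $2\bar rN$. Hence,

$$\lambda t\le\frac{M(N)+\omega}{\omega}\,e^{\omega t}+2\bar rN.$$

Taking $t=(\ln N)/(2\omega)$ gives $\lambda=O(N/\log N)$. ∎

In the network of part (b), alternating speed limits transfer $\Theta(N/\log N)$, whereas every equilibrium transfers $O(\log N)$. There is no such gap in the setting of [1], where constant speed limits are already throughput optimal.

## VI. CONCLUSIONS

The throughput guarantee of [1] does not extend to drivers who use multi-hop densities to take the fastest route. For links of equal length with a common triangular flow function, the worst-case fraction under full information at depth $h$ is exactly $1/U(h)\sim\bar r\ln h/h$. The local feedback of [1], with different caps, sustains every smaller fraction near a suitable equilibrium. No speed limits do better on the fan. Behind on-ramps, alternating speed limits reduce the loss to a factor logarithmic in the number of lanes, and this order is optimal.

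Two questions remain open. First, the equilibria of Theorems 5.5 and 5.6 are congested, and we have not shown that the same fractions can be attained from an empty network. Second, for a finite horizon, unrestricted depth, and time-varying speed limits, our results place the threshold only between $\psi(H)$ and $1/U(H)$. Guidance that uses the posted speed limits as well as the densities is outside our model.
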